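# Spectral Fusion without Maps: Recovering a Random Graph from Noisy, Partial, Unlabeled Views

Claude

*Autonomous unpublished manuscript*

## Abstract

Maps among a collection of objects are often computed in order to fuse the objects into one model. We show that fusion can be tractable even where computing the maps is believed not to be. The objects are independent, unlabeled views of an Erdős–Rényi template $G(m,q)$ with $\ln^{10}m\le mq\le m/2$. A view loses vertices, loses edges and gains false edges, at known rates. Suppose that vertices are visible with probability at least $\gamma\le1/2$, that false edges have density at most $q/\gamma$, and that a true edge is more likely to appear than a false one by at least $\gamma$. A spectral method then recovers the template up to isomorphism, with high probability, using $m^{O(\ln(1/\gamma))}$ views and time. This is polynomial at every constant noise level, including all those below Otter's threshold for graph matching. For $mq\le e^{\sqrt{\ln m}}$ and $\gamma\le(mq)^{-5}$, we prove that the order of the exponent is optimal, regardless of computation.

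## 1 Introduction

Merging partial scans, assembling fragments and pooling annotations all require combining objects whose points carry no common labels. The standard pipeline matches pairs of objects, cleans the resulting maps by *map synchronization*, and merges the objects along the cleaned maps. The middle step is well understood [2, 3, 4, 5]. In particular, Shen, Huang, Srebro and Sanghavi [1] give exact recovery conditions for a spectral method on a fixed observation graph, assuming that each input map is independently correct with a given probability. They name partially overlapping objects as a direction for further work.

This pipeline needs a matcher that works. For graph-structured objects the requirement is severe. Two correlated Erdős–Rényi graphs of polynomially large degree can be matched efficiently at any constant correlation [7]. At polylogarithmic degree, known methods need the squared correlation to exceed Otter's constant $\alpha\approx0.338$ [8, 9, 10], and there is low-degree evidence of hardness below it [11]. Even and Ganassali [12] ask whether this constant also governs the alignment of many graphs. For recovering the common template, Josephs, Li and Kolaczyk [6] match and then average, and McGregor and Sengupta [13] bound the number of partial views needed for dense random templates. We know of no polynomial-time guarantee for sparse templates at small constant correlation.

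We prove that template recovery has no Otter-type threshold. For a random template with expected degree between $\ln^{10}m$ and $m/2$, and independent noise at known rates, our algorithm SpecFuse uses polynomially many views and polynomial time at every constant noise level. Each view may, for example, show 1% of the vertices and 1% of the true edges among them, with 99% of its edges false. SpecFuse also computes the vertexwise average of annotations over the collection, as if the true maps were known. It does not recover those maps, and under the usual hardness conjecture no efficient algorithm can do so in general (Remark 1). For sparse templates and very weak views, we prove a matching lower bound on the number of views.

Like the method of [1], SpecFuse takes the leading $m$ eigenvectors of a data matrix and then rounds. Its data matrix, however, is built from label-invariant statistics of single views. Replacing alignment by invariants is the principle of orbit recovery [14, 15]. The difficulty here is that the group has $m!$ elements and that sparse templates require invariants of degree $\Omega(\ln m)$ (Appendix D). We construct invariants of degree $O(\ln m)$ that can be estimated, evaluated and inverted at polynomial cost.

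Several ingredients have precedents. Centered tree counts serve as vertex signatures in [8], and repeated squaring of the number of features appears in [7]. We use self-avoiding recursions as in [21], a variant of color coding [18], and Jennrich's method applied to tensor powers as in [16]. Removing bias with complex noise goes back at least to Stefanski [17]. The lower bound uses the fact that low-order coefficients of a log-partition function depend only on small connected subgraphs, as in [20].

## 2 Algorithm

Section 2.1 states the problem, and Section 2.2 describes SpecFuse.

### 2.1 Problem Setup

The template is an unknown graph on $[m]$ with adjacency matrix $T$ and nominal edge density $q$. Write $\lambda=mq$. Given $T$, each of $n$ views is generated independently, with all of the following choices independent.

1. Each pair $uv$ receives a bit $Y_{uv}$, equal to 1 with probability $s$ if $T_{uv}=1$ and with probability $r$ otherwise.
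2. Each vertex is visible with probability $\theta$.
3. The view is the graph $Y$ induced on the visible vertices, relabeled uniformly at random.

The input consists of the views, the parameters $m,q,s,r,\theta$, and a number $\gamma\in(0,1/2]$ with $\theta\ge\gamma$ and $s-r\ge\gamma$. The goal is a graph isomorphic to $T$.

### 2.2 Algorithm

We first attach complex weights to a view. Let $R=1+2/\gamma$ and

$$f_\pm(\vartheta)=\frac1{2\pi}\Big(1\pm\frac2\gamma\sum_{j\ge1}R^{-j}\cos j\vartheta\Big).$$

These are probability densities on $[0,2\pi)$, because $\sum_{j\ge1}R^{-j}=\gamma/2$. For real $a$ with $|a|\le1/\gamma$, define a law $\nu_a$ as follows. With probability $\gamma|a|$ return $Re^{\mathrm i\vartheta}$, where $\vartheta\sim f_{\operatorname{sign}a}$. Otherwise return 0. Independently draw

$$W_{uv}=W_{vu}\sim\nu_{(Y_{uv}-r)/(s-r)},\qquad Z_u\sim\nu_{\mathbf 1\{u\text{ visible}\}/\theta}. \tag{1}$$

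For the analysis, $W_{uv}$ is drawn for all pairs, and vertices are called by their template labels. The algorithm will use neither hidden pairs nor these labels.

**Proposition 2.1.** *Every polynomial $P$ in the variables $W_{uv},Z_u$ satisfies $\mathbb E[P(W,Z)\mid T]=P(T,\mathbf 1)$.*

**Proof.** Under $f_\pm$ we have $\mathbb E(Re^{\mathrm i\vartheta})^j=\pm1/\gamma$ for all $j\ge1$. Hence every moment of $\nu_a$ of order $j\ge1$ equals $a$. It follows that $\mathbb E[W_{uv}^j\mid T]=T_{uv}=T_{uv}^j$ and $\mathbb EZ_u^j=1$. The variables are independent given $T$, so the identity holds for each monomial. ∎

It remains to choose polynomials that determine $T$ and have small variance.

**Signatures.** Let $L=(\ln m)^{5/4}$ and $\omega_{uv}=(W_{uv}-q)/\sqrt{\lambda(1-q)}$. For a vector $x$, let $g(x)$ list the monomials $1$, $x_i$, and $x_ix_j$ with $i<j$. For $S\subset[m]$, $u\in S$ and $w\notin S$, define

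$$y_0^S(w)=Z_w,\qquad x_t^S(u)=\sum_{w\notin S}\omega_{uw}\,y_t^S(w),\qquad y_{t+1}^S(w)=Z_w\,g\big(x_t^{S\cup\{w\}}(w)\big). \tag{2}$$

The dimensions satisfy $N_0=1$ and $N_{t+1}=1+N_t+\binom{N_t}2$. Thus $N_2=4$, and $N_t^2/2\le N_{t+1}\le N_t^2$ for $t\ge1$. Let $h$ be the first index with $N_h\ge L^3$, and put $N=N_h$ and $k=2^{h+2}$. Then

$$L^3\le N\le L^6,\qquad k=O(\ln L).$$

The *signature* of $u$ is $x(u)=x_h^{\{u\}}(u)\in\mathbb C^N$. Unrolling (2) associates with coordinate $i$ a rooted tree $F_i$ with at most $k/2$ nodes, such that

$$x_i(u)=\sum_\phi\ \prod_{a\ne\text{root}}\omega_{\phi(a^-)\phi(a)}\,Z_{\phi(a)}. \tag{3}$$

Here $a^-$ is the parent of $a$. The sum is over maps $\phi:V(F_i)\to[m]$ that send the root to $u$ and satisfy $\phi(a)\neq\phi(a')$ whenever $a$ is a proper ancestor of $a'$.

**Evaluating signatures.** For each such pair $(a,a')$, draw an independent uniform vertex subset $U_{aa'}$. Replace the constraint $\phi(a)\ne\phi(a')$ by the factor

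$$4\cdot\mathbf 1\{\phi(a)\in U_{aa'},\ \phi(a')\notin U_{aa'}\},$$

whose mean is the indicator of that constraint. The modified sum factors along the tree, so at most $k$ matrix-vector products evaluate it for all $u$. Let $\tilde x_i(u)$ be the average of $n$ independent repetitions.

**Data matrices.** Let $\ell=\lceil60\ln m/\ln L\rceil$. Draw one vector $\zeta\sim\mathcal N(0,I_N)$ for the whole collection, and set

$$a_u=\big(x(u)/\sqrt N\big)^{\otimes\ell},\qquad c_u=\zeta^{\top}x(u)/\sqrt N.$$

The dimension of $a_u$ is $N^\ell=m^{O(1)}$. Define, with no complex conjugation,

$$\mu=\sum_uZ_ua_u,\qquad H=\sum_uZ_uc_u\,a_ua_u^{\top},\qquad B=\sum_{u\ne v}Z_uZ_vW_{uv}\,a_ua_v^{\top}. \tag{4}$$

Every vertex in every term carries a factor $Z$, so hidden vertices contribute nothing. The sums are also invariant under relabeling. They can therefore be computed from the view.

---

**Algorithm 1** SpecFuse

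**Input:** $n$ views and the parameters of Section 2.1.

1. Draw $\zeta$. For each view, draw the weights (1) and evaluate (4) with $\tilde x$ in place of $x$.
2. Let $\hat\mu,\hat H,\hat B$ be the real parts of the averages over the views.
3. Compute unit eigenvectors $\hat e_1,\dots,\hat e_m$ for the $m$ eigenvalues of $\hat H$ of largest magnitude. Set $d_j=\hat e_j/(\hat e_j^{\top}\hat\mu)$.

**Output:** the graph $\hat T_{jj'}=\mathbf 1\{d_j^{\top}\hat Bd_{j'}>1/2\}$. For each view $i$, also output the signed matrix $\hat X_i(j,u)=\operatorname{Re}(Z_u\,d_j^{\top}\tilde a_u)$, where $u$ is visible and $Z_u,\tilde a_u$ are the values computed for that view.

---

**Time complexity of SpecFuse.** We count arithmetic operations, with unit cost for a draw from a Gaussian or from $\nu_a$, and cubic cost for an eigendecomposition. Each view costs $nm^{O(1)}$ and Step 3 costs $m^{O(1)}$. The total is $n^2m^{O(1)}$.

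## 3 Analysis

All implicit constants are absolute, $m$ is sufficiently large, and $o(1)$ terms are uniform over the stated parameter ranges.

### 3.1 Noise Model

In addition to the setup of Section 2.1, we assume

$$T\sim G(m,q),\qquad \ln^{10}m\le\lambda\le m/2,\qquad r\le q/\gamma. \tag{5}$$

In particular $\lambda\ge L^8$. All parameters, including $\gamma$, may depend on $m$.

***Remark* 1.** The model includes instances on which joint matching is believed to be hard. Take $\theta=1$, polylogarithmic $\lambda$, a constant $s<\sqrt\alpha$, and $r=q(1-s)/(1-q)$. Then $\gamma=s/2$ is admissible, and $T$ and one view form the standard correlated Erdős–Rényi pair, with correlation $s-o(1)$. Exact matching of this pair is conjectured to take superpolynomial time, and [11, Theorem 1.9] gives low-degree evidence. Given the pair, one can generate further views from $T$ with known labels. An efficient algorithm for the maps among polynomially many views would therefore refute the conjecture. None of our proofs uses the conjecture.

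### 3.2 Main Theorem

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Under the model of Sections 2.1 and 3.1, if*

$$n\ge m^{C\ln(1/\gamma)},$$

*then with probability $1-o(1)$ there is a permutation $\pi$ such that $\hat T_{jj'}=T_{\pi(j)\pi(j')}$ for all $j,j'$.*

*Moreover, let $f_1,\dots,f_n:[m]\to[-1,1]$ be annotations fixed before the views are drawn. With probability $1-o(1)$, for all $j$,*

$$\Big|\frac1n\sum_{i=1}^n\ \sum_{u\text{ visible in view }i}\hat X_i(j,u)f_i(u)-\frac1n\sum_{i=1}^nf_i(\pi(j))\Big|\le\frac1m. \tag{6}$$

The first average in (6) needs only the annotations on each view's own vertices. The second is the average under the true correspondence.

**Proof Roadmap.** A star denotes evaluation at $(W,Z)=(T,\mathbf 1)$. The norm $\|\cdot\|_p$ is the $L^p$ norm over all randomness, including $T$. The proof rests on two lemmas. The first says that noisy signatures are small, and polylogarithmic when $\gamma$ is constant.

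**Lemma 3.1.** *There is an absolute constant $C_0$ such that, with $\Gamma=L^{C_0\ln(1/\gamma)}$, for all $u,i$ and all even $p\le\ln m$,*

$$\|x_i(u)\|_p\le\Gamma,\qquad\|\tilde x_i(u)-x_i(u)\|_p\le\Gamma m/\sqrt n.$$

The point is to lose only a constant factor at each node of $F_i$. A logarithmic loss at each node would make the algorithm superpolynomial. The second lemma says that the template's signatures are weakly correlated.

**Lemma 3.2.** *With probability $1-o(1)$, for all $u\ne v$,*

$$N/2\le\|x^*(u)\|^2\le2N,\qquad|\langle x^*(u),x^*(v)\rangle|\le NL^{-1/3}.$$

Both are proved in Appendices A–C. The $\ell$-th tensor power turns these bounds into polynomial variance and nearly exact orthogonality.

**Proof of Theorem 3.1.** *Accuracy of the data.* With probability $1-o(1)$ we have $\|\zeta\|\le2\sqrt N$. Fix such a $\zeta$ for this step. Each entry in (4) is a combination of products of at most $2\ell+1$ signature coordinates. The coefficients have deterministic bounds that sum to at most $2Nm^2R^3$.

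Apply Hölder's inequality and Lemma 3.1 with $p=4\ell+2\le\ln m$. Since $(2\Gamma)^{2\ell+1}=m^{O(\ln(1/\gamma))}$, each entry has $L^2$ norm at most $m^{O(\ln(1/\gamma))}$. Replacing $x$ by $\tilde x$, one factor at a time, changes the entry by at most $m^{O(\ln(1/\gamma))}/\sqrt n$ in $L^2$.

Given $T$, the views are independent, and by Proposition 2.1 the exact statistics (4) have means $\mu^*,H^*,B^*$. Each entry of $\hat\mu,\hat H,\hat B$ thus has $L^2$ error at most $m^{O(\ln(1/\gamma))}/\sqrt n$. There are $m^{O(1)}$ entries. For large enough $C$, Markov's inequality gives, with probability $1-o(1)$,

$$\|\hat\mu-\mu^*\|,\quad\|\hat H-H^*\|_F,\quad\|\hat B-B^*\|_F\ \le\ m^{-20}. \tag{7}$$

*Eigenvectors.* Let $\beta_u=\|a_u^*\|$. Lemma 3.2 gives

$$2^{-\ell}\le\beta_u^2\le2^\ell=m^{o(1)},\qquad|\langle a_u^*,a_v^*\rangle|\le L^{-\ell/3}\le m^{-20}.$$

The Gram matrix of the vectors $a_u^*/\beta_u$ is therefore within $m^{-19+o(1)}$ of the identity in operator norm. By polar decomposition, there are orthonormal vectors $e_u$ with $\|a_u^*-\beta_ue_u\|\le m^{-18}$. Put $\tau_u=c_u^*\beta_u^2$. Since $|c_u^*|=O(\sqrt N)$, (7) implies

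$$\Big\|\hat H-\sum_u\tau_ue_ue_u^{\top}\Big\|\le m^{-16}.$$

Given a template satisfying Lemma 3.2, each $\tau_u$ and each difference $\tau_u-\tau_v$ is a centered Gaussian with standard deviation at least $m^{-o(1)}$. So with probability $1-m^{-1+o(1)}$, the numbers $0,\tau_1,\dots,\tau_m$ are pairwise at least $m^{-3}$ apart.

The Weyl and Davis–Kahan inequalities now give a permutation $\pi$ such that, up to sign, $\|\hat e_j-e_{\pi(j)}\|=O(m^{-13})$. The sign cancels in $d_j$, so take it to be positive. Then

$$\hat e_j^{\top}a_u^*=\beta_u\mathbf 1\{u=\pi(j)\}+O(m^{-12}),\qquad\hat e_j^{\top}\hat\mu=\beta_{\pi(j)}+O(m^{-11}).$$

Consequently

$$\|d_j\|\le m^{o(1)},\qquad\big|d_j^{\top}a_u^*-\mathbf 1\{u=\pi(j)\}\big|\le m^{-10}. \tag{8}$$

*Rounding.* Since $B^*=\sum_{u\ne v}T_{uv}a_u^*a_v^{*\top}$, (7) and (8) give $d_j^{\top}\hat Bd_{j'}=T_{\pi(j)\pi(j')}+O(m^{-8})$. Rounding is therefore exact.

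*Annotations.* Define $\hat\mu_f$ like $\hat\mu$, with the term of vertex $u$ in view $i$ multiplied by $f_i(u)$. Let $\bar f=\frac1n\sum_if_i$. The proof of (7) shows that $\hat\mu_f$ is within $m^{-20}$ of $\sum_u\bar f(u)a_u^*$ with probability $1-o(1)$. The first average in (6) equals $d_j^{\top}\hat\mu_f$, so (8) proves (6). ∎

**Near-optimality of SpecFuse.** The order of the exponent cannot be improved uniformly in $\gamma$, even if edge deletion is the only noise.

**Theorem 3.2.** *Let $T\sim G(m,q)$ with $\ln^{10}m\le\lambda\le e^{\sqrt{\ln m}}$. Let $\theta=1$, $r=0$ and $s=\gamma\le\lambda^{-5}$. If $n\le m^{\frac15\ln(1/\gamma)}$, then every estimator, efficient or not, outputs a graph isomorphic to $T$ with probability $o(1)$.*

The proof is in Appendix D. In this range the optimal number of views is $m^{\Theta(\ln(1/\gamma))}$. In particular, at polylogarithmic degree, polynomially many views suffice for every constant $\gamma$ and fail for some inverse-polylogarithmic $\gamma$. Theorem 3.2 gives no lower bound at constant $\gamma$.

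## 4 Conclusions

A random template of expected degree between $\ln^{10}m$ and $m/2$ can be recovered in polynomial time from polynomially many independent views, at any known constant level of noise and partial overlap. Annotations can be pooled across the views under the same conditions. Under the standard conjecture on sparse graph matching, fusing such a collection is therefore strictly easier than computing its maps.

The exponents in our bounds are large, and we make no claim of practical speed. We leave open the smallest number of views that an efficient method needs at constant $\gamma$. Other natural targets are templates of bounded degree, templates with geometric structure, and unknown noise rates.

## A Moments of Tree Sums

Call $(\omega,Z)$ *standard* if the complex variables $\omega_{uv}=\omega_{vu}$ and $Z_u$ are all independent and

$$\mathbb E\omega_{uv}=0,\qquad\mathbb E|\omega_{uv}|^2\le1/m,\qquad|\omega_{uv}|\le\lambda^{-1/2},\qquad|Z_u|\le1.$$

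The template pair $(\omega^*,\mathbf 1)$ is standard and real, with $\mathbb E(\omega^*_{uv})^2=1/m$.

For a view, after averaging over $T$, the $W_{uv}$ are independent with mean $q$. Also $|W_{uv}|\le R$ and

$$\mathbb P(W_{uv}\ne0)\le\mathbb E|Y_{uv}-r|\le q+2r\le Rq.$$

Hence $\mathbb E|\omega_{uv}|^2\le2R^3/m$ and $|\omega_{uv}|\le(R+1)\sqrt{2/\lambda}$. Since $R\ge5$, the pair $(\omega/R^2,Z/R)$ is standard.

A *tree sum* is an expression $P=\sum_{\phi\in\Phi}M_\phi$ of the following form. The set $\Phi$ is a fixed set of maps from a tree with at most $k$ nodes into $[m]$, each sending adjacent nodes to distinct vertices. The monomial $M_\phi$ has one factor $\omega_{\phi(a)\phi(a')}$ for each tree edge $aa'$, and any number of factors $Z_{\phi(a)}$. Factors may be conjugated. Put

$$D=(4Lk)^k=\exp\big(O((\ln\ln m)^2)\big).$$

**Lemma A.1.** *Let $(\omega,Z)$ be standard, let $P$ be a tree sum, and let $p\le4L$ be even.*

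*(a) If some fixed vertex lies in the image of every $\phi\in\Phi$, then $\|P\|_p\le D$.*

*(b) In all cases, $\|P-\mathbb EP\|_p\le2D\sqrt m$.*

**Proof.** Consider a monomial that involves $e$ distinct pairs $uv$. Its expectation is zero if some pair occurs exactly once. Otherwise it has modulus at most $m^{-e}$, because $\mathbb E|\omega_{uv}|^j\le1/m$ for $j\ge2$.

(a) Expand $\mathbb E|P|^p$ over tuples $(\phi_1,\dots,\phi_p)$. The *pattern* of a tuple records which of its at most $pk$ nodes have equal images, and which map to the fixed vertex. There are at most $(pk)^{pk}$ patterns. If a pattern uses $e$ distinct pairs, the union of the images is connected and has at most $e$ vertices besides the fixed one. The pattern thus contains at most $m^e$ tuples and contributes at most 1.

(b) Expand in the same way, now with centered monomials and no fixed vertex. A tuple contributes zero if one image is vertex-disjoint from all the others. Otherwise the union has at most $p/2$ components, and hence at most $e+p/2$ vertices. Multiplying out the centering gives $2^p$ products of expectations. Each product has modulus at most $m^{-e}$, since every pair occurs in at least one of its factors. So each pattern contributes at most $2^pm^{p/2}$. ∎

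By Markov's inequality with an even $p\in[L,L+2]$, each of these variables is at most three times its bound, except with probability $e^{-L}$.

We also use Bernstein's inequality in the following form. If $\xi_w$ are independent centered complex variables with $\sum_w\mathbb E|\xi_w|^2\le V$ and $|\xi_w|\le b$, then

$$\mathbb P\Big(\Big|\sum_w\xi_w\Big|>2\sqrt{VL}+bL\Big)\le4e^{-L}. \tag{9}$$

**The good event.** Fix a standard pair and form the recursion (2). We consider only indices $(t,S)$ with $0\le t\le h$ and $1\le|S|\le h-t+2$. This range is closed under the recursion.

Let $\mathcal F_S$ be generated by the variables whose indices all lie outside $S$. The vectors $y_t^S(w)$ are $\mathcal F_S$-measurable. For $u\in S$, the row $(\omega_{uw})_{w\notin S}$ is independent of $\mathcal F_S$. So, given $\mathcal F_S$, the vector $x_t^S(u)$ is a sum of independent centered terms. Define

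$$(\Sigma_t^S)_{ij}=\frac1m\sum_{w\notin S}y^S_{t,i}(w)\,\overline{y^S_{t,j}(w)}.$$

Let $\mathcal E$ be the event that, for all $(t,S)$, all $u\in S$ and all $i,j$,

$$|x_{t,i}^S(u)|\le2\sqrt{L(\Sigma_t^S)_{ii}}+L^{-3}\max_w|y_{t,i}^S(w)|, \tag{10}$$

$$\big|(\Sigma_t^S)_{ij}-\mathbb E(\Sigma_t^S)_{ij}\big|\le m^{-1/3}. \tag{11}$$

Inequality (10) is (9) applied conditionally on $\mathcal F_S$, using $\lambda\ge L^8$. For (11), note that $m(\Sigma_t^S)_{ij}$ is a tree sum, obtained by gluing two trees at their roots, and apply Lemma A.1(b). There are $m^{O(h)}=e^{o(L)}$ conditions. Hence

$$\mathbb P(\mathcal E^c)\le e^{-L/2}.$$

Each $x^S_{t,i}(u)$ is a tree sum of type (a). If $M$ is a product of $j\le\ln m$ such coordinates, Hölder's inequality gives

$$\mathbb E\big[|M|\,\mathbf 1_{\mathcal E^c}\big]\le D^je^{-L/4}\le e^{-L/5}. \tag{12}$$

## B Proof of Lemma 3.1

First take a standard pair. Let $\sigma_0=1$ and $\sigma_{t+1}=9\sigma_t^2$. We prove by induction that on $\mathcal E$, for all $S,i,w$,

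$$(\Sigma_t^S)_{ii}\le\sigma_t^2,\qquad|y_{t,i}^S(w)|\le\sigma_tL. \tag{13}$$

The case $t=0$ is immediate. Assume (13) at level $t$. By (10), on $\mathcal E$,

$$|x_{t,i}^S(u)|\le3\sigma_t\sqrt L. \tag{14}$$

For $t<h$, this gives the second bound in (13) at level $t+1$.

For the first bound, independence of the row gives

$$\mathbb E\big[|x_{t,i}^S(u)|^4\mid\mathcal F_S\big]\le3(\Sigma_t^S)_{ii}^2+\lambda^{-1}(\Sigma_t^S)_{ii}\max_w|y^S_{t,i}(w)|^2.$$

The event that (13) holds for this $(t,S)$ is $\mathcal F_S$-measurable and contains $\mathcal E$. On it, the right side is at most $4\sigma_t^4$. By (12), its complement contributes at most $e^{-L/5}$ to the fourth moment. Thus $\mathbb E|x^S_{t,i}(u)|^4\le5\sigma_t^4$.

By Cauchy–Schwarz, every coordinate of every $y_{t+1}$ has second moment at most $5\sigma_t^4$. Then (11) bounds the diagonal of every $\Sigma_{t+1}$ by $6\sigma_t^4\le\sigma_{t+1}^2$. This completes the induction.

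We have $\sigma_h\le9^{2^h}=L^{O(1)}$. So (12) and (14) give $\|x_i(u)\|_p\le L^{O(1)}$ for even $p\le\ln m$.

For a view, apply this to $(\omega/R^2,Z/R)$. By (3), each coordinate is homogeneous in $\omega$ and in $Z$, of degree at most $k$ in each. Undoing the scaling costs at most $R^{3k}=L^{O(\ln(1/\gamma))}$. This proves the first claim, and we may take $\Gamma\ge R^{3k}$.

For fixed subsets $U_{aa'}$, one randomized evaluation is a tree sum of type (a) multiplied by at most $4^{k^2}$. Its $L^p$ norm is therefore at most $4^{k^2}DR^{3k}$. Given $(W,Z)$, the $n$ repetitions are independent with mean $x_i(u)$. The Marcinkiewicz–Zygmund inequality, applied conditionally, gives

$$\|\tilde x_i(u)-x_i(u)\|_p\le O(p)\,4^{k^2}DR^{3k}/\sqrt n.$$

Since $p\,4^{k^2}D=m^{o(1)}$, this is at most $\Gamma m/\sqrt n$. ∎

## C Proof of Lemma 3.2

We work with the template pair and omit the stars.

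**Covariances.** We claim that on $\mathcal E$,

$$\max_{i,j}\big|(\Sigma_t^S-I)_{ij}\big|\le\epsilon_t,\qquad\|y_t^S(w)\|_\infty\le9L, \tag{15}$$

where $\epsilon_t=C_1^tL^{-3}$ for an absolute constant $C_1\ge1$. Since $2^h=O(\ln L)$, we have $\epsilon_t\le L^{-2.9}$ for all $t\le h$.

The claim holds at $t=0$, where $\Sigma_0^S=1-|S|/m$. Assume it at level $t$. By (10), on $\mathcal E$,

$$\|x_t^S(u)\|_\infty\le3\sqrt L. \tag{16}$$

For $t<h$, this gives the second bound in (15) at level $t+1$.

Now condition on $\mathcal F_S$, on the event that (15) holds for $(t,S)$. The vector $x_t^S(u)$ has mean zero and covariance $\Sigma_t^S$. The third cumulant of $\omega_{uw}$ is at most $1/(m\sqrt\lambda)$ in absolute value, and the fourth is at most $4/(m\lambda)$. Hence the joint cumulants of $x_t^S(u)$ of orders three and four are $O(L/\sqrt\lambda)$ and $O(L^2/\lambda)$. Both are $O(L^{-3})$.

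Every conditional moment of order at most four is therefore within $O(\epsilon_t)$ of the same moment of a standard Gaussian vector. For that Gaussian vector, the coordinates of $g$ are orthonormal. The complementary event is contained in $\mathcal E^c$ and is negligible by (12). So every $\mathbb E\Sigma_{t+1}$ is entrywise within $O(\epsilon_t)$ of $I$. Together with (11), this proves (15) at level $t+1$ if $C_1$ is large enough.

**An inner product bound.** Let $|S|\le2$, let $u\in S$, and fix $U\subset[m]\setminus S$. Write $x_U=\sum_{w\in U}\omega_{uw}y_h^S(w)$. Let $z\in\mathbb R^N$ be a function of the variables other than $(\omega_{uw})_{w\in U}$.

Conditionally on those other variables, apply (9) to the coordinates of $x_U$ and to $\langle x_U,z\rangle$. For the inner product, (15) and $N\ge L^3$ give

$$V\le z^{\top}\Sigma_h^Sz\le2N^2L^{-2.9}\|z\|_\infty^2,\qquad b\le9NL^{-3}\|z\|_\infty.$$

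So on $\mathcal E$, outside an event of probability $O(Ne^{-L})$,

$$\|x_U\|_\infty\le3\sqrt L,\qquad|\langle x_U,z\rangle|\le NL^{-0.9}\|z\|_\infty. \tag{17}$$

Below we use (9), (17) and Lemma A.1 only polynomially many times. All the resulting bounds therefore hold together with probability $1-o(1)$.

**Norms.** Take $S=\{u\}$ and $y=y_h^S$. Then

$$\|x(u)\|^2=\sum_w\omega_{uw}^2\|y(w)\|^2+\sum_{w\ne w'}\omega_{uw}\omega_{uw'}\langle y(w),y(w')\rangle.$$

The first sum has conditional mean $\operatorname{tr}\Sigma_h^S=(1+o(1))N$. Its terms lie in $[0,81NL^{-6}]$, so its conditional variance is $O(N^2L^{-6})$. By (9), it equals $(1+o(1))N$.

For the second sum, label the vertices by distinct binary strings of length $\lceil\log_2m\rceil$. Let $U$ range over the zero sets in $[m]\setminus\{u\}$ of the at most $4m$ affine functions over $\mathbb F_2$. Let $U^c$ be the complement of $U$ in $[m]\setminus\{u\}$. For $w\neq w'$, exactly a quarter of these functions put $w$ in $U$ and $w'$ in $U^c$.

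The second sum is thus four times the average of $\langle x_U,x_{U^c}\rangle$. By (17), it is at most $12NL^{-0.4}$ in absolute value. Hence $\|x(u)\|^2=(1+o(1))N$.

**Distinct vertices.** Take $S=\{u,v\}$. The vector $x_h^S(v)$ does not involve the row of $u$. So (16) and (17) give

$$|\langle x_h^S(u),x_h^S(v)\rangle|\le3NL^{-0.4}.$$

To compare these vectors with the signatures, put $\Delta(w)=y_h^{\{u\}}(w)-y_h^S(w)$. Then

$$x(u)-x_h^S(u)=\omega_{uv}\,y_h^{\{u\}}(v)+\sum_{w\notin S}\omega_{uw}\Delta(w).$$

The coordinate $\Delta_i(w)$ is the sum over those maps in $y^{\{u\}}_{h,i}(w)$ whose image contains $v$. Hence $\sum_w\Delta_i(w)^2$ is a tree sum of type (a), and it is at most $3D$. Also $|\Delta_i(w)|\le18L$ by (15).

The vectors $\Delta(w)$ are $\mathcal F_{\{u\}}$-measurable, so (9) gives

$$\|x(u)-x_h^S(u)\|_\infty\le\frac{9L}{\sqrt\lambda}+2\sqrt{\frac{3DL}m}+\frac{18L^2}{\sqrt\lambda}=O(L^{-2}).$$

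The same holds for $v$. Using (16) once more,

$$|\langle x(u),x(v)\rangle|\le3NL^{-0.4}+O(NL^{-3/2})\le NL^{-1/3}.\qquad∎$$

## D Proof of Theorem 3.2

Let $K=\lfloor\frac12\ln m\rfloor$. The *profile* of a graph lists, for each connected graph with between 1 and $K$ edges, the number of subgraphs isomorphic to it. We show that there are few profiles, and that the views reveal little beyond the profile.

**Counting profiles.** Let $c=\lceil10\ln\lambda\rceil$. Call $T$ *typical* if:

- its maximum degree is at most $2\lambda$;
- it has at least $m\lambda/4$ edges;
- it has no subgraph consisting of a tree on $v\le K+1$ vertices and $c$ further edges on those vertices.

The first two conditions hold with probability $1-o(1)$ by Chernoff bounds. For each $v$, the expected number of subgraphs violating the third is at most

$$\binom mv v^{v-2}v^{2c}q^{v-1+c}\le m(e\lambda)^v(v^2q)^c\le m^{2+\ln\lambda-c/2}.$$

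Summing over $v$ shows that $T$ is typical with probability $1-o(1)$.

There are at most $4^v$ unlabeled trees on $v$ vertices. So the number of connected types with at most $K$ edges that can occur in typical graphs is at most

$$\sum_{v\le K+1}4^v\,c\,v^{2c}\le4^Km^{o(1)}\le m^{0.7}.$$

Here we used $\lambda\le e^{\sqrt{\ln m}}$. Each count is at most $m^{2K}$, so typical graphs have at most $\exp(m^{0.8})$ profiles. In contrast, each typical isomorphism class has probability at most $m!\,q^{m\lambda/4}\le e^{-m}$.

**Equal profiles give close laws.** We use the cluster expansion in the following form [19, Chapter 5, Theorem 5.4]. Consider finitely many polymers $P$ with weights $w_P$, and a symmetric, reflexive incompatibility relation. Let $\Xi=\sum\prod_Pw_P$, where the sum is over sets of pairwise compatible polymers. Suppose that positive numbers $a(P)$ satisfy, for every $P$,

$$\sum_{P'\text{ incompatible with }P}|w_{P'}|e^{a(P')}\le a(P).$$

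Then $\ln\Xi$ is given by an absolutely convergent power series in the weights. Its terms are indexed by tuples of polymers whose incompatibility graph is connected, with coefficients that depend only on that graph. The absolute values of the terms sum to at most $\sum_P|w_P|e^{a(P)}$.

For typical $T$, take as polymers the nonempty connected edge sets of $T$. Two are incompatible if they share a vertex. Let $z_0=1/(80\lambda^2)$, $w_P=z_0^{|P|}$ and $a(P)=|V(P)|$.

A polymer with $j$ edges that contains $v$ is traced by a walk of length $2j$ from $v$, so there are at most $(2\lambda)^{2j}$ of them. Therefore

$$\sum_{P:\,v\in V(P)}z_0^{|P|}e^{|V(P)|}\le\sum_{j\ge1}(e^2/20)^j\le1.$$

The hypothesis holds, and the series has absolute sum at most $m$.

Now consider the commutative Banach algebra of $\ell^1$ combinations of isomorphism types $[F]$ of finite graphs without isolated vertices, with disjoint union as the product. A view is a uniformly relabeled graph on $m$ vertices, so it carries the same information as the type of its edge set. With $z=s/(1-s)$, its law is the element

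$$\mathcal L_T=(1-s)^{|E(T)|}\sum_{F\subset E(T)}z^{|F|}[F].$$

The sum is $\Xi$ evaluated at $w_P=z^{|P|}[P]$. Since $s\le\lambda^{-5}$, we have $z/z_0\le160\lambda^2s\le\sqrt s$. Absolute convergence allows us to substitute these weights into the series. This gives $\mathcal L_T=(1-s)^{|E(T)|}\exp(\Lambda_T)$, where $\Lambda_T$ is the substituted series.

A term of order $z^j$ comes from polymers whose union is a connected subgraph with at most $j$ edges. The total contribution of the terms with a given union and order depends only on the type of that union. Hence the terms of order at most $K$ are determined by the profile.

If typical graphs $T$ and $T'$ have the same profile, they have equally many edges, and

$$\|\Lambda_T-\Lambda_{T'}\|_1\le2m(z/z_0)^{K+1}\le\delta:=2m^{1-\frac14\ln(1/s)}=o(1).$$

Since $\mathcal L_T=\mathcal L_{T'}\exp(\Lambda_T-\Lambda_{T'})$ and $\|\mathcal L_{T'}\|_1=1$, we obtain $\|\mathcal L_T-\mathcal L_{T'}\|_1\le e^\delta-1\le2\delta$. The laws of $n$ views are then within total variation distance $n\delta$.

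**Conclusion.** Choose one typical representative for each profile of a typical graph. When $T$ is typical, drawing the views from its representative changes an estimator's success probability by at most $n\delta$. After this change, the law of the output depends only on the profile. Each profile therefore contributes at most $e^{-m}$ to the success probability, and

$$\mathbb P(\hat T\cong T)\le o(1)+n\delta+\exp(m^{0.8}-m).$$

Since $n\le m^{\frac15\ln(1/s)}$ and $\ln(1/s)\to\infty$, the right side is $o(1)$. ∎
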